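\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Nn}{\mathsf{N}}
\newcommand{\tK}{\widetilde K}
\newcommand{\tg}{\widetilde g}

\title{The Covariance Law and Sharp Risk Thresholds\\
in Volume-Sampled Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\raggedbottom
\maketitle

\begin{abstract}
We determine the covariance and the worst-case loss of least squares on a
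volume sample of $s$ rows in dimension $d$. On every fixed design and
response, the coefficient covariance is an explicit multiple of the
Eicker--White sandwich matrix, up to two errors. One is inversely
proportional to an effective sample size, and the other is isotropic and
exponentially small in it. For designs of coherence at most $\mu$, the
worst-case expected relative excess loss is
$(1+o(1))\{\mu d/(s-d)+d(1+1/(\mu d))^{-(s-d)}\}$ as
$(s-d)/(\mu d)\to\infty$, uniformly in $d$ and $\mu$. The same formula with
$\mu=1$ holds for leveraged volume sampling on arbitrary designs. The
logarithm in its known sample bound is therefore necessary. Expected and
typical losses have different cutoffs: the loss ratio tends to one in
expectation beyond $\mu d\ln d$ rows, and in probability beyond
$\frac12\mu d\ln d$ rows. Both constants are sharp. The covariance proof
rests on an exact identity: the selected fit is the conditional expectation
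of one pass of stochastic gradient descent, for every deterministic choice
of step sizes. The second cutoff uses a dimension-free lower-tail bound for
the expected spectral projector of a random Gram matrix.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Volume sampling makes the least-squares fit on $s$ of $m$ rows exactly
unbiased for the full fit. Much less is known about its variance. Rhee, Byun,
and Seo~\citep{rhee2026contact} proved a sharp ceiling for the coefficient
covariance and classified the designs that touch it. That ceiling allows an
expected loss of $1+d(m-s)/(m-d)$ times the optimum, which barely improves
with $s$ while $s\ll m$. We ask what the covariance is below the ceiling,
and how many rows the fit needs in order to become accurate.

The answer has two terms. Whiten the design to $A^\top A=I_d$, with rows
$a_i^\top$ and maximum leverage $\ell$. Let $z$ be the unit residual, and let
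$M_s$ be the whitened covariance divided by the optimal loss. Put
\[
 \Sigma_s=\frac{m-s}{s-d}\sum_i z_i^2a_ia_i^\top,\qquad
 \theta=\frac{s-d}{(m-d)\ell},\qquad
 \omega=\prod_{k=m-s+1}^{m-d}\frac{k\ell}{1+k\ell}.
\]
For every design, response, and size $d<s<m$ with $\theta\ge4$, we prove
\[
 \|M_s-\Sigma_s\|_{\rm op}\le\frac C\theta\|\Sigma_s\|_{\rm op}+2\omega,
 \qquad
 \|M_s-\Sigma_s\|_*\le\frac C\theta\tr\Sigma_s+2d\omega,
\]
where $\|\cdot\|_*$ is the trace norm and $C$ is universal. The sandwich
matrix $\Sigma_s$ describes the ordinary fluctuations of the fit. The
scalar $\omega$ is exponentially small in $\theta$. It accounts for
directions that the sample nearly misses, and it cannot be removed.

\paragraph{From sampling to a gradient pass.}
A volume sample consists of a volume-sampled basis and uniformly chosen
further rows. Interpolate the basis, and take one stochastic gradient step
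on each further row. We show that the conditional mean of the last iterate,
given the selected set, is exactly the least-squares fit on that set. This
holds for all deterministic step sizes and preconditioners. Hence the
selected fit is at least as accurate, in every convex loss, as the best
tuned gradient pass. We can then study a linear recursion in place of the
inverse of a random Gram matrix.

\paragraph{Main results.}
There are three main theorems. The first is the fixed-design covariance law
above (Theorem~\ref{thm:law}). The second evaluates the worst case over all
designs with $\ell\le\mu d/m$ (Theorem~\ref{thm:worst}). The expected
relative excess loss is
\begin{equation}
 \bigl(1+O(\theta_\mu^{-1/2})\bigr)
 \left[\frac{\mu d}{s-d}+d\left(\frac{\mu d}{1+\mu d}\right)^{s-d}\right],
 \qquad \theta_\mu=\frac{s-d}{\mu d}.
 \label{eq:intro-worst}
\end{equation}
Leveraged volume sampling obeys the same formula with $\mu=1$ and no
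coherence assumption. An expected loss ratio of $1+\varepsilon$ thus takes
$(1+o(1))\,\mu d\max\{1/\varepsilon,\ln(d/\varepsilon)\}$ rows. The third
theorem shows that the threshold in probability is exactly half the
threshold in expectation (Theorem~\ref{thm:cutoff}). At $s\sim c\mu d\ln d$
the worst-case excess behaves as follows:
\begin{center}
\begin{tabular}{l|ccc}
 & $0<c<1/2$ & $1/2<c<1$ & $c>1$\\ \hline
in expectation & $d^{\,1-c+o(1)}$ & $d^{\,1-c+o(1)}$ & $o(1)$\\
in probability & $d^{\,1-2c+o(1)}$ & $o(1)$ & $o(1)$
\end{tabular}
\end{center}
Independent leverage sampling needs about $d\ln d$ draws just to reach full
rank on a coordinate design. Adding one volume-sampled basis halves this
coupon-collector threshold, but does not remove it.

\paragraph{Scope and organization.}
We assume no response model, no general position, and no absence of coloops.
Section~\ref{sec:setup} collects the facts we need about nested volume
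samples. Section~\ref{sec:gradient} proves the gradient identity, and
Section~\ref{sec:law} derives the covariance law from it.
Section~\ref{sec:typical} bounds the typical error.
Section~\ref{sec:families} constructs the extremal families, and
Section~\ref{sec:risk} combines the upper and lower bounds. Throughout, $C$
is a universal constant and $C_\gamma,c_\gamma$ depend only on $\gamma$.

\subsection{Relation to prior work}
Volume sampling with $s>d$ is due to Avron and
Boutsidis~\citep{avron2013}. Unbiasedness, reverse deletion, the inverse
moment, and the rank-size loss formula are due to Derezi\'nski and
Warmuth~\citep{dw2018}, building on the classical expression of least squares
as an average of basis fits~\citep{bental1990}. The omission identity in
Lemma~\ref{lem:path} is a form of the one in~\citep{rhee2026contact}. That
paper also bounds $\lambda_{\max}(M_s)$ in terms of leverage, which certifies
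a loss ratio of $1+\varepsilon$ at a size of order $\mu d^2/\varepsilon$. Its
leave-one-out lower bound on $M_s$ is smaller than $\Sigma_s$ by a factor of
about $(s-d)/(m-d)$. Rhee~\citep{rhee2026ridge} obtains exact ridge risks
for structured designs and for leave-one-out sampling.

Derezi\'nski, Warmuth, and Hsu introduced leveraged volume sampling and
proved that $O(d\log d+d/\varepsilon)$ rows suffice, first in
probability~\citep{dwh2018} and then in expectation~\citep{dwh2022}; see
also~\citep{dcmw2019}. These are the best bounds we know for that estimator.
Their logarithm comes from a matrix Chernoff bound. We show that it is
necessary in both senses and find both constants. Chen and
Price~\citep{chen2019} reach $O(d/\varepsilon)$ with a different, biased
scheme.

Up to normalization, $M_s$ is Wu's determinant-weighted jackknife variance
estimator~\citep{wu1986}, whose robustness to heteroskedasticity was studied
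in~\citep{shao1987}. The matrix $\Sigma_s$ is a multiple of the Eicker--White
sandwich~\citep{white1980}. Taylor expansion gives such a leading term for
independent subsampling~\citep{ma2015}. Here the expansion holds for the full
second moment, including nearly singular samples, with dimension-free
constants.

Our recursion uses the standard splitting of a gradient iteration into
initial error and noise~\citep{strohmer2009,bach2013}. Conditioning on the
unordered sample is Rao--Blackwellization~\citep{halmos1946,blackwell1947}.
The coupling in Lemma~\ref{lem:quadratic} follows
Hoeffding~\citep{hoeffding1963}. Lemma~\ref{lem:tail} adapts the
weighted-conjugation method of Combes and Thomas~\citep{combes1973} to
Fourier degree. Matrix Chernoff bounds~\citep{tropp2012} control the smallest
eigenvalue and carry a dimension factor, whereas that lemma controls the
spectral mass in each fixed direction. To our knowledge, the gradient
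identity and the three main theorems are new.

\section{Supported volume sampling and the nested path}
\label{sec:setup}

Let $X\in\R^{m\times d}$ have rank $d<m$, and fix $y\in\R^m$. Write
$G=X^\top X$, let $w^*$ be the full least-squares fit, and put
$L^*=\|Xw^*-y\|^2$. If $L^*=0$, every full-rank subset recovers $w^*$, so we
assume $L^*>0$. Set
\[
 A=XG^{-1/2},\qquad z=\frac{y-Xw^*}{\sqrt{L^*}},\qquad
 \ell_i=\|a_i\|^2,\qquad \ell=\max_i\ell_i,\qquad
 \Sigma=\sum_iz_i^2a_ia_i^\top .
\]
Then $A^\top A=I_d$, $A^\top z=0$, $\|z\|=1$, and $\tr\Sigma\le\ell$. For
$S\subseteq[m]$ put $K_S=A_S^\top A_S$ and $g_S=A_S^\top z_S$.

Ordinary volume sampling draws an $s$-set $S$ with probability proportional
to $\det K_S$. The unweighted fit $w_S$ on this set satisfies
\begin{equation}
 v_S:=\frac{G^{1/2}(w_S-w^*)}{\sqrt{L^*}}=K_S^{-1}g_S,\qquad
 \frac{\|Xw_S-y\|^2}{L^*}=1+\|v_S\|^2 .
 \label{eq:loss}
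\end{equation}
Thus $\|v_S\|^2$ is the relative excess loss. We write $M_s=\E v_Sv_S^\top$
and
\[
 n=m-d,\qquad J=s-d,\qquad \beta=J/n,\qquad \alpha=1-\beta .
\]
In this notation $\theta=\beta/\ell$ and $\Sigma_s=(\alpha/\beta)\Sigma$.

\subsection{The path and its moments}
Draw a $d$-set $T$ with probability $\det(A_T)^2$. Let $i_1,\dots,i_n$ be a
uniformly random ordering of the other rows, and put
\[
 U_j=\{i_1,\dots,i_j\},\qquad S_j=T\cup U_j,\qquad
 \beta_j=j/n,\qquad \alpha_j=1-\beta_j .
\]
The subscript $j$ counts added rows. We abbreviate $K_j=K_{S_j}$,
$g_j=g_{S_j}$, and $v_j=v_{S_j}$, so that $K_n=I_d$ and $v_n=0$. Let
$\mathcal F_j=\sigma(S_0,\dots,S_j)$.

When $S_j$ is given and $i\in S_j$, write $h_i=a_i^\top K_j^{-1}a_i$ and
$r_i=z_i-a_i^\top v_j$. The normal equations read
$\sum_{i\in S_j}r_ia_i=0$. If $h_i=1$, then $r_i=0$. If $h_i<1$, the usual
deletion formulas are
\begin{equation}
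 v_{S_j\setminus i}=v_j-\frac{r_i}{1-h_i}K_j^{-1}a_i,\qquad
 z_i-a_i^\top v_{S_j\setminus i}=\frac{r_i}{1-h_i}.
 \label{eq:deletion}
\end{equation}
The next lemma gathers known facts~\citep{dw2018,dwh2022,rhee2026contact}.
We include the short proofs.

\begin{lemma}[Path moments]
\label{lem:path}
The sets $S_j$ form a Markov chain, and $S_j$ is an ordinary volume sample
of size $d+j$. For $j\ge1$ and $i\in S_j$,
\begin{equation}
 \PP(i_j=i\mid S_j)=\frac{1-h_i}{j},\qquad \PP(i\in T\mid S_j)=h_i .
 \label{eq:reverse}
\end{equation}
For $0\le j\le j'\le n$,
\begin{equation}
 \E[v_j\mid S_{j'}]=v_{j'},\qquad
 \E[K_j^{-1}\mid S_{j'}]\preceq\frac{j'+1}{j+1}K_{j'}^{-1}.
 \label{eq:martingale}
\end{equation}
Finally,
\begin{equation}
 \E v_0v_0^\top\preceq I_d,\qquad
 \E v_jg_j^\top=\alpha_j\Sigma,\qquad
 \Cov(g_0)\preceq\ell\Sigma .
 \label{eq:moments}
\end{equation}
\end{lemma}

\begin{proof}
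Each step adds a uniform unused row, so the chain is Markov. A whole path
has probability $\det(A_T)^2/n!$. By Cauchy--Binet, the initial segments
ending at a given set $S_j$ have total weight proportional to
$j!\det K_j$. This gives the law of $S_j$. Together with
$\det K_{S_j\setminus i}=(1-h_i)\det K_j$, it also gives
\eqref{eq:reverse}.

Average the first formula in \eqref{eq:deletion} with the weights
\eqref{eq:reverse}. The normal equations give $\E[v_{j-1}\mid S_j]=v_j$.
Similarly, Sherman--Morrison gives
\[
 \E[K_{j-1}^{-1}\mid S_j]
 =K_j^{-1}+\frac1j\sum_{i\in S_j:\,h_i<1}K_j^{-1}a_ia_i^\top K_j^{-1}
 \preceq\frac{j+1}{j}K_j^{-1}.
\]
Iteration proves \eqref{eq:martingale}. In particular $\E v_j=0$.

For the first claim in \eqref{eq:moments}, rotate coordinates so that the
tested direction is the first axis. Let $A'$ be $A$ with its first column
replaced by $z$. Cramer's rule and Cauchy--Binet give
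$\E(v_0)_1^2\le\sum_T\det(A'_T)^2=1$.

For the second claim, let $j<n$ and write $g_j=-\sum_{i\notin S_j}z_ia_i$.
The event $i\notin S_j$ has probability $\alpha_j(1-\ell_i)$. Conditional on
it, $S_j$ is a volume sample from $[m]\setminus i$, so the mean fit is
$v_{[m]\setminus i}=-z_ia_i/(1-\ell_i)$. Rows with $\ell_i=1$ have $z_i=0$.
Summing over $i$ proves the claim.

Lastly, $T$ is determinantal with kernel $AA^\top$. Its inclusion indicators
have covariance $\operatorname{diag}(\ell_i)-(AA^\top)\circ(AA^\top)$, which
is at most $\ell I_m$ by the Schur product theorem. This gives the third
claim.
\end{proof}

\section{The selected fit as an averaged gradient pass}
\label{sec:gradient}

\begin{theorem}[Gradient representation]
\label{thm:gradient}
Let $H_0,\dots,H_{n-1}$ be arbitrary deterministic $d\times d$ matrices.
Define $\widehat v_0=v_0$ and
\[
 \widehat v_{j+1}=\widehat v_j+H_ja_i(z_i-a_i^\top\widehat v_j),
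 \qquad i=i_{j+1}.
\]
Then, for every $0\le j\le n$,
\begin{equation}
 \boxed{\ \E[\widehat v_j\mid S_j]=v_j .\ }
\end{equation}
In particular, $\E\widehat v_j=0$, and $\E f(v_j)\le\E f(\widehat v_j)$ for
every convex $f:\R^d\to\R$.
\end{theorem}

In the original coordinates, the iteration is preconditioned stochastic
gradient descent for the squared loss, started at the interpolant $w_T$. The
theorem follows by induction from the next lemma, whose extra generality is
used in Section~\ref{sec:law}.

\begin{lemma}[One step]
\label{lem:step}
Let $i=i_{j+1}$, and let $\Phi$ be a random affine map of $\R^d$ determined
by $(S_j,S_{j+1})$. Suppose that
$\Phi(v_j)=v_j+Ha_i(z_i-a_i^\top v_j)$ for a deterministic $H$. If $x$ is
$\mathcal F_j$-measurable and $\E[x\mid S_j]=v_j$, then
$\E[\Phi(x)\mid S_{j+1}]=v_{j+1}$.
\end{lemma}

\begin{proof}
The Markov property gives $\E[x\mid S_j,S_{j+1}]=v_j$. Since $\Phi$ is
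affine, we may replace $x$ by $v_j$. We already know that
$\E[v_j\mid S_{j+1}]=v_{j+1}$. Take leverages and residuals in $S_{j+1}$.
By \eqref{eq:deletion} and \eqref{eq:reverse},
\[
 \E[a_i(z_i-a_i^\top v_j)\mid S_{j+1}]
 =\sum_{l\in S_{j+1}:\,h_l<1}\frac{1-h_l}{j+1}\,\frac{r_la_l}{1-h_l}
 =\frac1{j+1}\sum_{l\in S_{j+1}}r_la_l=0 .\qedhere
\]
\end{proof}

A single optimized step already gives a sample bound with explicit
constants.

\begin{corollary}[Explicit sufficient size]
\label{cor:explicit}
For every design and response, $\E\|v_S\|^2\le\varepsilon$ whenever
$0<\varepsilon\le d$ and
\[
 d+(m-d)\,\ell\left(\frac1\varepsilon+\ln\frac d\varepsilon\right)
 \le s\le m .
\]
\end{corollary}

\begin{proof}
Put $R_j=\E\|v_j\|^2$, $k=n-j$, and $\rho_i=z_i-a_i^\top v_j$. The normal
equations give $\sum_{i\notin S_j}\rho_ia_i=-v_j$, and also
$\sum_i\rho_i^2=1+\|v_j\|^2$. Lemma~\ref{lem:step} with $x=v_j$ and
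$H=\eta I_d$, followed by Jensen's inequality, yields
\[
 R_{j+1}\le R_j-\frac{2\eta}{k}R_j+\frac{\eta^2\ell}{k}(1+R_j).
\]
Minimizing over $\eta$ and using $k\le n$ gives
$R_{j+1}\le R_j-R_j^2/\{n\ell(1+R_j)\}$. We may assume $R_J>0$. The function
$\Psi(x)=1/x+\ln(d/x)$ is convex with derivative $-(1+x)/x^2$. Hence
$\Psi(R_{j+1})\ge\Psi(R_j)+1/(n\ell)$. Since $R_0\le d$, we obtain
$\Psi(R_J)\ge J/(n\ell)\ge\Psi(\varepsilon)$, and so $R_J\le\varepsilon$.
\end{proof}

\section{The covariance law on a fixed design}
\label{sec:law}

Define the linearized fit and its remainder by
\[
 \bar v_S=\frac{g_S-\E g_S}{\beta},\qquad \Delta_S=v_S-\bar v_S .
\]
In this section $\|\cdot\|_\bullet$ denotes either the operator norm or the
trace norm. Thus $\|I_d\|_\bullet$ is $1$ or $d$.

\begin{theorem}[Fixed-design covariance law]
\label{thm:law}
Let $d<s<m$ and $\theta\ge4$. Then
\begin{gather}
 \left(1-\frac3\theta\right)\Sigma_s
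 \preceq M_s-\E\Delta_S\Delta_S^\top
 \preceq\left(1+\frac2\theta\right)\Sigma_s,
 \label{eq:law-loewner}\\
 \|\E\Delta_S\Delta_S^\top\|_\bullet^{1/2}
 \le\sqrt{\omega\|I_d\|_\bullet}+C\sqrt{\|\Sigma_s\|_\bullet/\theta}.
 \label{eq:law-remainder}
\end{gather}
Consequently
\begin{equation}
 \boxed{\ \|M_s-\Sigma_s\|_\bullet\le
 \Bigl(\sqrt{\omega\|I_d\|_\bullet}
 +C\sqrt{\|\Sigma_s\|_\bullet/\theta}\Bigr)^2 .\ }
 \label{eq:law}
\end{equation}
\end{theorem}

If $\Sigma=0$, then $g_S=0$ for all $S$ and the theorem is trivial. Assume
otherwise. Since $\ell\ge d/m$, the hypothesis $\theta\ge4$ implies
\begin{equation}
 \ell\le\frac1\theta\le\frac14,\qquad d\le n,\qquad n\ell\ge\frac34,\qquad
 J\ge3,\qquad \frac1{n-1}\le2\ell .
 \label{eq:ranges}
\end{equation}
For a random vector $x$ put $\Nn(x)=\|\E xx^\top\|_\bullet^{1/2}$. This is
either $\|x\|_{L^2}$ or $\sup_{\|u\|=1}\|u^\top x\|_{L^2}$. In both cases it
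is a norm that does not increase under conditional expectation. We also use
the order-preserving linear map
\begin{equation}
 \mathcal T(R)=\sum_i(a_i^\top Ra_i)\,a_ia_i^\top,\qquad
 \|\mathcal T(R)\|_\bullet\le\ell\|R\|_\bullet\quad(R\succeq0).
 \label{eq:T}
\end{equation}
The bound follows from $\|a_i\|^2\le\ell$ and $\sum_ia_ia_i^\top=I_d$.

\subsection{The linear term}
Given $T$, center the rows outside it:
\[
 \tK_i=a_ia_i^\top-\frac{I_d-K_0}{n},\qquad
 \tg_i=z_ia_i+\frac{g_0}{n}\qquad(i\notin T).
\]
Both families sum to zero. Write $\tK_U$ and $\tg_U$ for their sums over
$U\subseteq T^c$. Centering reduces second moments, so
\begin{equation}
 \sum_{i\notin T}\tg_i\tg_i^\top\preceq\Sigma,\qquad
 \sum_{i\notin T}\tK_iR\tK_i\preceq\mathcal T(R)\quad(R\succeq0).
 \label{eq:centered}
\end{equation}
Put $\lambda_0=0$ and $\lambda_j=\tg_{U_j}/\beta_j$ for $j\ge1$. Then
$\E[\lambda_j\mid T]=0$ and $g_j=\beta_j\lambda_j+\alpha_jg_0$. With
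$S=S_J$, it follows that
\begin{equation}
 \bar v_S=\lambda_J+\frac\alpha\beta(g_0-\E g_0),
 \label{eq:vbar}
\end{equation}
and the two summands are uncorrelated.

\begin{proof}[Proof of \eqref{eq:law-loewner}]
Given $T$, the set $U_J$ is a simple random sample. Its covariance formula
gives
\[
 \E\lambda_J\lambda_J^\top=\frac\alpha\beta\,\frac n{n-1}
 \left(\sum_i(1-\ell_i)z_i^2a_ia_i^\top-\frac1n\E g_0g_0^\top\right).
\]
By Cauchy--Schwarz, $g_0g_0^\top\preceq d\sum_{i\in T}z_i^2a_ia_i^\top$, so
$\E g_0g_0^\top\preceq d\ell\Sigma$. Now \eqref{eq:ranges} gives
\begin{equation}
 (1-2\ell)\Sigma_s\preceq\E\lambda_J\lambda_J^\top\preceq(1+2\ell)\Sigma_s .
 \label{eq:lambda}
\end{equation}
By \eqref{eq:moments}, the second summand of \eqref{eq:vbar} has covariance
at most $\Sigma_s/\theta$. Hence $\E\bar v_S\bar v_S^\top$ lies between
$(1-2/\theta)\Sigma_s$ and $(1+3/\theta)\Sigma_s$. Equation
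\eqref{eq:moments} also gives $\E v_S\bar v_S^\top=\Sigma_s$. Therefore
$M_s-\E\Delta_S\Delta_S^\top=2\Sigma_s-\E\bar v_S\bar v_S^\top$, which proves
the claim.
\end{proof}

\subsection{A quadratic statistic}
For $U\subseteq T^c$ define
\[
 Z_U=\sum_{i\in U}\tK_i\tg_i,\qquad
 Q(U)=(n-1)\tK_U\tg_U-(n-|U|)Z_U .
\]

\begin{lemma}[Quadratic remainder]
\label{lem:quadratic}
For $1\le j<n$, we have
$\Nn(Q(U_j))\le4j\sqrt{\alpha_j\ell\|\Sigma\|_\bullet}$.
\end{lemma}

\begin{proof}
Condition on $T$. Draw $I_1,\dots,I_j$ independently and uniformly from
$T^c$, and complete their set of values uniformly at random to a $j$-set $U$.
By symmetry, $U$ is uniform. Given $U$, two of the draws coincide with
probability $1/n$, and their common value is then uniform on $U$. Otherwise
they form a uniform ordered pair of distinct elements of $U$. Hence
\[
 \E\Bigl[\sum_{t\ne t'}\tK_{I_t}\tg_{I_{t'}}\Bigm|U\Bigr]
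 =\frac{j-1}{n}Z_U+\frac{n-1}{n}(\tK_U\tg_U-Z_U)=\frac{Q(U)}n .
\]
By \eqref{eq:centered}, each summand has second-moment matrix at most
$\mathcal T(\Sigma)/n^2$. Summands belonging to different unordered pairs
$\{t,t'\}$ are uncorrelated, because both factors are centered. Thus
$\E[Q(U)Q(U)^\top\mid T]\preceq2j^2\mathcal T(\Sigma)$, and
\begin{equation}
 \Nn(Q(U_j))\le j\sqrt{2\ell\|\Sigma\|_\bullet}.
 \label{eq:Q-crude}
\end{equation}
This proves the lemma for $j\le n/2$.

For $j>n/2$, put $k=n-j$ and $V=T^c\setminus U_j$. Since
$\tK_V\tg_V=\tK_{U_j}\tg_{U_j}$,
\[
 Q(U_j)=Q(V)+(nZ_V-kZ_{T^c}).
\]
The last term is $n$ times a centered sum over a uniform $k$-set. Using
$\tg_i\tg_i^\top\preceq\Sigma$ and \eqref{eq:centered}, its conditional
second moment is at most
$nk\sum_{i\notin T}\tK_i\tg_i\tg_i^\top\tK_i\preceq nk\,\mathcal T(\Sigma)$.
Apply \eqref{eq:Q-crude} to $V$. The lemma follows from
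$\sqrt2\,k+\sqrt{nk}\le2n\sqrt{\alpha_j}\le4j\sqrt{\alpha_j}$.
\end{proof}

\subsection{Proof of the remainder bound}

\paragraph{A contracting gradient step.}
For $0\le j<J$ write $k=n-j\ge2$ and $i=i_{j+1}$. Set
\[
 p_j=\frac1{1+k\ell},\qquad
 D_j=a_ia_i^\top-\frac{I_d-K_j}{k},\qquad
 \zeta_j=z_ia_i+\frac{g_j}{k},\qquad
 B_j=(1-p_j)I_d-kp_jD_j .
\]
Consider the affine map $\Phi_j(x)=B_jx+kp_j\zeta_j$. Equivalently,
\[
 \Phi_j(x)=x+kp_j\,a_i(z_i-a_i^\top x)+p_j(g_j-K_jx).
\]
The last term vanishes at $x=v_j$, so Lemma~\ref{lem:step} applies to
$\Phi_j$.

Given $\mathcal F_j$, the index $i$ is uniform on $k$ rows, and $D_j$ is the
centered version of $a_ia_i^\top$. If $x$ is $\mathcal F_j$-measurable and
$R=\E xx^\top$, then
\[
 \E[B_jxx^\top B_j]\preceq(1-p_j)^2R+kp_j^2\,\mathcal T(R).
\]
Since $k\ell p_j=1-p_j$, equation \eqref{eq:T} gives
\begin{equation}
 \Nn(B_jx)^2\le(1-p_j)\Nn(x)^2 .
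 \label{eq:contraction}
\end{equation}
Put $\omega_j=\prod_{t<j}(1-p_t)$, so that $\omega_0=1$ and
$\omega_J=\omega$.

\paragraph{Separating the linear term.}
Write $U=U_{j+1}$. In centered notation,
\[
 k\zeta_j=(k-1)\tg_i+\tg_U,\qquad kD_j=(k-1)\tK_i+\tK_U,
\]
and $\lambda_j=(\tg_U-\tg_i)/\beta_j$ when $j\ge1$. Let $\E'$ denote
expectation given $(T,U)$. Under $\E'$ the index $i$ is uniform on $U$.
Averaging gives $\E'[k\zeta_j]=\lambda_{j+1}$ and, for $j\ge1$,
\begin{equation}
 \E'\lambda_j=\lambda_{j+1},\qquad
 \E'[kD_j\lambda_j]
 =\frac{(k-1)(\tK_U\tg_U-Z_U)+j\tK_U\tg_U}{(j+1)\beta_j}
 =\frac{Q(U)}{(j+1)\beta_j}.
 \label{eq:averages}
\end{equation}
Define $b_0=v_0$, $e_0=f_0=0$, and
\[
 b_{j+1}=B_jb_j,\qquad e_{j+1}=B_je_j-f_j,\qquad
 f_j=\frac{p_j(1-\omega_j)}{(j+1)\beta_j}\,Q(U_{j+1})\quad(j\ge1).
\]
We claim that
\begin{equation}
 v_j=\E[(1-\omega_j)\lambda_j+b_j+e_j\mid S_j]\qquad(0\le j\le J).
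 \label{eq:decomposition}
\end{equation}
This is clear at $j=0$. For the induction step, apply Lemma~\ref{lem:step} to
the vector inside the expectation. Its image under $\Phi_j$ is
\[
 \bigl\{(1-\omega_j)B_j\lambda_j+kp_j\zeta_j\bigr\}+B_jb_j+B_je_j .
\]
Since $(T,U)$ determines $S_{j+1}$, the term in braces may be replaced by its
$\E'$-average. By \eqref{eq:averages} that average is
$\{(1-\omega_j)(1-p_j)+p_j\}\lambda_{j+1}-f_j
=(1-\omega_{j+1})\lambda_{j+1}-f_j$. This proves
\eqref{eq:decomposition}.

\paragraph{Accumulating the error.}
Equations \eqref{eq:moments} and \eqref{eq:contraction} give
$\Nn(b_J)^2\le\omega\|I_d\|_\bullet$. It remains to bound $e_J$. Bernoulli's
inequality gives $1-p_j\ge(1+1/k)^{-1/\ell}$. The product telescopes, so
$\omega_j\ge(1-\beta_j)^{1/\ell}\ge1-\beta_j/\ell$. Therefore
Lemma~\ref{lem:quadratic} yields
\[
 \Nn(f_j)\le4p_j\min\{1,\ell/\beta_j\}
 \sqrt{\alpha_{j+1}\|\Sigma\|_\bullet/\ell}.
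\]
Write $\Nn(e_j)=t_j\sqrt{\alpha_j\|\Sigma\|_\bullet/\ell}$. Since
$\ell\le1/4$ and $k\ge2$,
\[
 (1-p_j)\frac{\alpha_j}{\alpha_{j+1}}
 =1-p_j+\frac{k\ell p_j}{k-1}\le1-\frac{p_j}2 .
\]
The triangle inequality and \eqref{eq:contraction} now give
\[
 t_{j+1}\le\left(1-\frac{p_j}4\right)t_j
 +\frac{p_j}4\cdot16\min\{1,\ell/\beta_j\}.
\]
Thus $t_j\le16$ for all $j$. There are at least $J/3$ indices with
$J/2\le j<J$, and each has $\ell/\beta_j\le2/\theta$. By \eqref{eq:ranges},
every $p_j$ is at least $3/(7n\ell)$. It follows that
\[
 t_J\le\frac{32}\theta+16e^{-\theta/28}\le\frac C\theta,\qquad
 \omega\le e^{-3\theta/7}.
\]
Since $\alpha\|\Sigma\|_\bullet/\ell=\theta\|\Sigma_s\|_\bullet$, we have
$\Nn(e_J)\le C\sqrt{\|\Sigma_s\|_\bullet/\theta}$.

Finally, \eqref{eq:vbar} and \eqref{eq:decomposition} give
\[
 \Delta_S=\E\Bigl[b_J+e_J-\omega\lambda_J
 -\frac\alpha\beta(g_0-\E g_0)\Bigm|S\Bigr].
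\]
By \eqref{eq:lambda} and \eqref{eq:moments}, the last two terms also have
norm at most $C\sqrt{\|\Sigma_s\|_\bullet/\theta}$. This proves
\eqref{eq:law-remainder}. A symmetric matrix lying between
$\pm3\Sigma_s/\theta$ has $\bullet$-norm at most
$3\|\Sigma_s\|_\bullet/\theta$, so \eqref{eq:law} follows after enlarging
$C$. \qed

\section{Small eigenvalues and the typical error}
\label{sec:typical}

The second moment contains the term $d\omega$, which is about $de^{-\theta}$
on large pools in high dimension. Jensen's inequality would bound its
contribution to $\E\|v_S\|$ by about $\sqrt d\,e^{-\theta/2}$. The true rate
of decay is twice as large.

\begin{theorem}[First-moment bound]
\label{thm:first}
Let $0<\gamma<1$, $d<s<m$, and $\theta\ge1$. For every design and response,
\begin{equation}
 \boxed{\ \E\|v_S\|\le C_\gamma\sqrt{\frac{\tr\Sigma}{\beta}}
 \left(1+\sqrt d\,e^{-(1-\gamma)\theta}\right).\ }
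\end{equation}
\end{theorem}

The proof uses two lemmas. For a symmetric matrix $K$, let
$\1\{K\le\lambda\}$ denote the orthogonal projector onto its eigenspaces with
eigenvalue at most $\lambda$.

\subsection{A dimension-free lower tail}

\begin{lemma}[Expected spectral projector]
\label{lem:tail}
Let $Y_0\succeq0$ and $0\preceq Y_1,\dots,Y_r\preceq I_d$ be fixed. Let
$\xi_1,\dots,\xi_r$ be independent Bernoulli variables with mean
$p\in(0,1)$, and put $K=Y_0+\sum_i\xi_iY_i$. If $\E K\succeq\vartheta I_d$
with $\vartheta>0$, then for $0<\gamma<1$ and $c_\gamma=\gamma^2/32$,
\[
 \E\,\1\{K\le c_\gamma\vartheta\}\preceq
 C_\gamma e^{-(1-\gamma)\vartheta}I_d .
\]
\end{lemma}

\begin{proof}
Put
\[
 N=\lceil(1-\gamma/2)\vartheta\rceil,\qquad t=\sqrt{\vartheta/N},\qquad
 \Lambda=(t-1)^2N-t/2 .
\]
As $\vartheta\to\infty$, the ratio $\Lambda/\vartheta$ tends to
$(1-\sqrt{1-\gamma/2})^2>2c_\gamma$. Bounded values of $\vartheta$ are
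covered by $C_\gamma$. We may therefore assume $t>1$ and
$\Lambda\ge2c_\gamma\vartheta$.

Let $K$ act by pointwise multiplication on functions
$\psi:\{0,1\}^r\to\R^d$, with inner product
$\langle\psi,\psi'\rangle=\E\psi^\top\psi'$. Use the orthogonal expansion
\[
 \psi=\sum_{I\subseteq[r]}\psi_I\prod_{i\in I}
 \frac{\xi_i-p}{\sqrt{p(1-p)}},\qquad\psi_I\in\R^d .
\]
Let $\psi_{\ge N}$ be the part with $|I|\ge N$. Let $W$ multiply $\psi_I$ by
$w_{|I|}$, where $w_k=1$ for $k\ge N$ and $w_k/w_{k+1}=\sqrt{N/(k+1)}$ for
$k<N$. Then $w_0^2=N^N/N!$. We first show that
\begin{equation}
 \langle W\psi,KW^{-1}\psi\rangle
 \ge\Lambda\|\psi\|^2-\vartheta\|\psi_{\ge N}\|^2 .
 \label{eq:coercive}
\end{equation}

Write $|x|_i^2=x^\top Y_ix$. The left side of \eqref{eq:coercive} is
$\sum_I|\psi_I|_0^2$ plus one term for each $i\in[r]$ and $I\not\ni i$. With
$k=|I|$, that term is
\[
 p|\psi_I|_i^2+(1-p)|\psi_{I\cup i}|_i^2
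 +\left(\frac{w_k}{w_{k+1}}+\frac{w_{k+1}}{w_k}\right)
 \sqrt{p(1-p)}\;\psi_I^\top Y_i\psi_{I\cup i}.
\]
For $k\ge N$ it is a square, and we drop it. For $k<N$ set
\[
 \kappa_k=\frac{N+k+1}{2Nt}<1,\qquad
 \nu_{k+1}=\frac{t(N+k+1)}{2(k+1)}>1 .
\]
The sum of weight ratios equals $2\sqrt{\kappa_k\nu_{k+1}}$. Hence the term
is at least
\[
 (1-\kappa_k)\,p\,|\psi_I|_i^2-(\nu_{k+1}-1)(1-p)|\psi_{I\cup i}|_i^2 .
\]
We now collect the contributions involving one coefficient $\psi_I$. Suppose
first that $1\le k=|I|<N$. The hypothesis on $\E K$ gives
\[
 |\psi_I|_0^2+p\sum_{i\notin I}|\psi_I|_i^2
 \ge\vartheta\|\psi_I\|^2-p\sum_{i\in I}|\psi_I|_i^2,
 \qquad\text{and}\qquad\sum_{i\in I}|\psi_I|_i^2\le k\|\psi_I\|^2 .
\]
Also $\kappa_k\nu_k\ge1$, so $1-\kappa_k\le\nu_k-1$. The total contribution
is therefore at least $\|\psi_I\|^2$ times
\[
 (1-\kappa_k)\vartheta-(\nu_k-1)k=(t-1)(tN-k)-t/2\ge\Lambda .
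\]
For $k=0$ the factor is $(1-\kappa_0)\vartheta\ge\Lambda$. For $k=N$ it is at
least $-(\nu_N-1)N=-(t-1)N$, and for $k>N$ it is nonnegative. Since
$\Lambda+(t-1)N\le\vartheta$, this proves \eqref{eq:coercive}.

Let $\Pi$ be pointwise multiplication by $\1\{K\le c_\gamma\vartheta\}$. It
is an orthogonal projector commuting with $K$, and we may assume $\Pi\ne0$.
Put $\varsigma=\|W\Pi\|_{\rm op}$, and choose unit singular vectors with
$W\Pi\varphi=\varsigma\psi$ and $\Pi W\psi=\varsigma\varphi$. Then
$\Pi\varphi=\varphi$ and $W^{-1}\psi=\varphi/\varsigma$, so
\[
 \langle W\psi,KW^{-1}\psi\rangle
 =\varsigma^{-1}\langle\Pi W\psi,K\varphi\rangle
 =\langle\varphi,K\varphi\rangle\le c_\gamma\vartheta .
\]
Since $W$ is the identity on degrees at least $N$, we also have
$\|\psi_{\ge N}\|\le1/\varsigma$. Thus \eqref{eq:coercive} gives
$\varsigma^2\le1/c_\gamma$. A constant unit vector $u$ satisfies $Wu=w_0u$.
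Hence
\[
 u^\top\E[\1\{K\le c_\gamma\vartheta\}]u=\|\Pi u\|^2
 =\frac{\|\Pi Wu\|^2}{w_0^2}\le\frac{N!}{c_\gamma N^N}
 \le\frac{e\sqrt N\,e^{-N}}{c_\gamma}
 \le C_\gamma e^{-(1-\gamma)\vartheta}.\qedhere
\]
\end{proof}

\subsection{Normalized prediction errors}

\begin{lemma}[Leverage-normalized predictions]
\label{lem:normalized}
For $0\le j<n$, put $u_i=(a_i^\top v_j)^2/(1+a_i^\top K_j^{-1}a_i)$. Then
\[
 \E\sum_{i=1}^mu_i\le4\,\frac{n+1}{j+1}\tr\Sigma .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:moments}, every size satisfies
\begin{equation}
 \E\,v_j^\top K_jv_j=\E\,v_j^\top g_j\le\tr\Sigma .
 \label{eq:insample}
\end{equation}
So the rows of $S_j$ contribute at most $\tr\Sigma$. The other rows
contribute $(n-j)\E u_{i_{j+1}}$. Take leverages in $S_{j+1}$. For
$i=i_{j+1}$ we have $1+a_i^\top K_j^{-1}a_i=1/(1-h_i)$, and
\eqref{eq:deletion} gives $(1-h_i)a_i^\top v_j=a_i^\top v_{j+1}-h_iz_i$. By
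\eqref{eq:reverse},
\[
 \E u_{i_{j+1}}\le\frac1{j+1}\E\sum_{i\in S_{j+1}}
 (a_i^\top v_{j+1}-h_iz_i)^2
 \le\frac2{j+1}\E\Bigl[v_{j+1}^\top K_{j+1}v_{j+1}
 +\sum_{i\in S_{j+1}}h_iz_i^2\Bigr].
\]
The last sum has mean $\E\sum_{i\in T}z_i^2=\tr\Sigma$. The total is
therefore at most $\{1+4(n-j)/(j+1)\}\tr\Sigma$.
\end{proof}

\subsection{Proof of the first-moment bound}

\paragraph{Independent padding.}
Put $\delta=\gamma/2$, $j=\lfloor\delta J\rfloor$, and
$p=(J-j)/(n-j)$. Then $(1-\delta)\beta\le p<1$. Let $J'-j$ be a
$\operatorname{Bin}(n-j,p)$ variable independent of the path. Write
$S',K',v'$ for the objects with index $J'$. Given $S_j$, the set $S'$
contains each remaining row independently with probability $p$.

An integer mean of a binomial law is also a median~\citep{kaas1980}. So the
event $\mathcal E=\{J'\le J\}$ has probability at least $1/2$. By
\eqref{eq:martingale} and Jensen's inequality, the expected norm of the fit
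error is nonincreasing in the size. Hence
\[
 \E\|v_J\|\le2\,\E[\1_{\mathcal E}\|v'\|].
\]
We have $\E[K'\mid S_j]=K_j+p(I_d-K_j)\succeq pI_d$. Apply
Lemma~\ref{lem:tail} conditionally to $K'/\ell$, with
$\vartheta=(1-\delta)\theta$ and parameter $\delta$. With
$c=(1-\delta)c_\delta$ and $\Pi=\1\{K'\le c\beta\}$, it gives
\begin{equation}
 \E[\Pi\mid S_j]\preceq\pi I_d,\qquad
 \pi:=C_\delta e^{-(1-\gamma)\theta}.
 \label{eq:projector}
\end{equation}
The well-conditioned part of $v'$ is controlled by \eqref{eq:insample}:
\[
 \E\|(I_d-\Pi)v'\|^2\le\frac{\E\,v'^\top K'v'}{c\beta}
 \le\frac{\tr\Sigma}{c\beta}.
\]

\paragraph{The ill-conditioned part.}
Let $\phi=\Pi v'/\|\Pi v'\|$ on $\mathcal E\cap\{\Pi v'\ne0\}$, and let
$\phi=0$ otherwise. This vector is determined by $S'$, and
$\E[v_j\mid S']=v'$. Therefore
\[
 \E[\1_{\mathcal E}\|\Pi v'\|]=\E\,\phi^\top v_j
 =\E\sum_i(a_i^\top\phi)(a_i^\top v_j).
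\]
With $u_i$ as in Lemma~\ref{lem:normalized},
\[
 |a_i^\top v_j|\le\sqrt{u_i}\,
 \bigl(1+\|K_j^{-1/2}(I_d-\Pi)a_i\|+\|K_j^{-1/2}\Pi a_i\|\bigr).
\]
We bound the three resulting sums by Cauchy--Schwarz. Since
$j+1\ge\delta J$, Lemma~\ref{lem:normalized} and \eqref{eq:martingale} give
\[
 \mathcal U:=\E\sum_iu_i\le\frac{8\tr\Sigma}{\delta\beta},\qquad
 \E K_j^{-1}\preceq\frac2{\delta\beta}I_d,\qquad
 \E[K_j^{-1}\mid S']\preceq\frac2\delta K'^{-1}\ \text{ on }\mathcal E .
\]
The first sum is at most $\sqrt{\mathcal U}$, because
$\sum_i(a_i^\top\phi)^2\le1$. For the second, condition on $S'$ to obtain
\[
 \E\sum_i(a_i^\top\phi)^2\|K_j^{-1/2}(I_d-\Pi)a_i\|^2
 \le\frac2\delta\,\frac{\ell}{c\beta}\le\frac2{\delta c}.
\]
So the second sum is at most $C_\gamma\sqrt{\mathcal U}$.

For the third sum, use $|a_i^\top\phi|\le\|\Pi a_i\|$. Both $u_i$ and $K_j$
are determined by $S_j$, so \eqref{eq:projector} applies to both
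Cauchy--Schwarz factors. The third sum is thus at most
\[
 \Bigl(\E\sum_iu_i\,a_i^\top\Pi a_i\Bigr)^{1/2}
 \bigl(\E\tr(K_j^{-1}\Pi)\bigr)^{1/2}
 \le\sqrt{\pi\ell\,\mathcal U}\,\sqrt{\frac{2\pi d}{\delta\beta}}
 \le\pi\sqrt{\frac{2d\,\mathcal U}{\delta}}.
\]
The two factors of $\sqrt\pi$ are the source of the doubled rate. Adding the
bounds proves Theorem~\ref{thm:first}. \qed

\section{Exact families and the limits of volume sampling}
\label{sec:families}

Fix $\mu\ge1$ and $s>d$, and put
\[
 \theta_\mu=\frac{s-d}{\mu d},\qquad
 \omega_\mu=\left(\frac{\mu d}{1+\mu d}\right)^{s-d}.
\]
We will use the elementary bounds
\begin{equation}
 e^{-\theta_\mu}\le\omega_\mu\le e^{-\theta_\mu d/(d+1)} .
 \label{eq:omega-mu}
\end{equation}
A design has \emph{coherence at most $\mu$} if $\ell\le\mu d/m$.

\subsection{Leveraged volume sampling as a limit}
\label{sec:splitting}
For a design without zero rows, define the \emph{$\mu$-diluted leveraged
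fit} as follows. Draw a volume basis $T$. Then make $s-d$ independent draws,
each equal to row $i$ with probability $\ell_i/(\mu d)$ and void otherwise.
Fit weighted least squares, giving weight $1/\ell_i$ to every occurrence of
row $i$. Write $v$ for the normalized error of this fit, as in
\eqref{eq:loss}. At $\mu=1$ the procedure is leveraged volume
sampling~\citep{dwh2018}, in the equivalent form given in~\citep{dwh2022}.

This procedure is a limit of ordinary volume sampling. For an integer $r$,
replace row $(a_i,z_i)$ by $m_i=\lceil r\ell_i\rceil$ copies of
$(a_i,z_i)/\sqrt{m_i}$. Append zero rows with zero response until there are
$m=\lfloor\mu\sum_im_i\rfloor$ rows. The new design is whitened and has a
unit residual. Its volume basis maps to a volume basis of the original
design. As $r\to\infty$, its padding converges to the independent draws
above. The unweighted fit on the copies is a weighted fit with weights
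$r/m_i\to1/\ell_i$. There are finitely many outcomes in terms of the original
indices, so $v_S\to v$ in distribution and in all moments. Moreover,
\begin{equation}
 \theta\to\theta_\mu,\qquad\omega\to\omega_\mu,\qquad\alpha\to1,\qquad
 \Sigma_s\to\frac1{\theta_\mu}\sum_i\frac{z_i^2}{\ell_i}a_ia_i^\top,\qquad
 \tr\Sigma_s\to\frac1{\theta_\mu}.
 \label{eq:limits}
\end{equation}
Thus Theorems~\ref{thm:law} and~\ref{thm:first} hold for the diluted fit,
with these limiting values, whenever $\theta_\mu>4$.

Suppose also that the leverages are rational, and restrict $r$ so that every
$r\ell_i$ is an integer. Then all nonzero split rows have leverage $1/r$, and
the split design has coherence at most $\mu$. Lower bounds for the diluted
fit on such a design therefore apply to ordinary volume sampling at coherence
$\mu$.

\subsection{The repeated simplex}
The first family is the core-plus-zero design of~\citep{rhee2026contact},
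with its core repeated.

\begin{proposition}[Both terms are attained]
\label{prop:simplex}
Let the columns of $A\in\R^{(d+1)\times d}$ be an orthonormal basis of
$\1^\perp$, and let $z=\1/\sqrt{d+1}$. If $\theta_\mu>4$, the $\mu$-diluted
leveraged fit satisfies
\[
 \E\|v\|^2\ge\frac1{\theta_\mu}+d\omega_\mu-\frac C{\theta_\mu^2}.
\]
\end{proposition}

\begin{proof}
Every leverage is $d/(d+1)$. In the split designs all nonzero rows have equal
leverage, so $\E g_S=\alpha\E g_0=0$. Hence $\bar v_S$ converges, jointly
with $v_S$, to $\bar v=\theta_\mu^{-1}\sum z_ia_i/\ell_i$. The sum runs over
all nonvoid occurrences, including the basis. Taking the trace in
\eqref{eq:law-loewner} and passing to the limit gives
\[
 \E\|v\|^2\ge\frac1{\theta_\mu}-\frac3{\theta_\mu^2}+\E\|v-\bar v\|^2 .
\]
Let $\mathcal M$ be the event that the one row outside $T$ is never drawn.
Then
\[
 \omega_\mu\le\PP(\mathcal M)=\left(1-\frac1{\mu(d+1)}\right)^{s-d}
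 \le e^{-\theta_\mu/2}.
\]
On $\mathcal M$ the fit interpolates the basis, and \eqref{eq:deletion} gives
$\|v\|^2=d$. Each nonvoid occurrence then contributes
$z_i^2/(\theta_\mu\ell_i)=1/(\theta_\mu d)$ to $v^\top\bar v$. Given
$\mathcal M$, the expected number of such occurrences is at most
$d+(s-d)/\mu=d(1+\theta_\mu)$. Thus $\E[v^\top\bar v\mid\mathcal M]\le2$, and
\[
 \E\|v-\bar v\|^2\ge(d-4)\PP(\mathcal M)
 \ge d\omega_\mu-4e^{-\theta_\mu/2}.\qedhere
\]
\end{proof}

\subsection{Tilted blocks}
The simplex has a large loss only on a rare event. In the next family, nearly
missed directions are present with high probability.

\begin{proposition}[Failure with high probability]
\label{prop:tilted}
Fix $c<1/2$. Let $d\to\infty$, with any $\mu\ge1$ and $s>d$ such that
$\theta_\mu\le c\ln d$. There are designs with positive rational leverages,
and responses, for which the $\mu$-diluted leveraged fit satisfies
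\[
 \PP\left(1+\|v\|^2>\frac{d\,e^{-2\theta_\mu}}{\ln^9d}\right)\to1 .
\]
\end{proposition}

\begin{proof}
Put $D=\lfloor(d+1)/2\rfloor$ and $\tau=\lceil e^{\theta_\mu}\ln d\rceil/D$.
For large $d$ we have $\tau<1/2$. Let $B$ be block diagonal with $D$ copies
of
\[
 \begin{bmatrix}
 \sqrt{1-\tau}&0\\ \sqrt{\tau/2}&\sqrt{1/2}\\ -\sqrt{\tau/2}&\sqrt{1/2}
 \end{bmatrix},
\]
together with one $1\times1$ block $[1]$ if $d$ is even. Then $B$ has $d+1$
orthonormal columns. In each $3\times2$ block, call the first row
\emph{axial} and the other two \emph{tilted}. Let $u\in\R^{d+1}$ equal
$D^{-1/2}$ on the first coordinate of each $3\times2$ block and zero
elsewhere. Let the columns of $O$ be an orthonormal basis of $u^\perp$. Take
$A=BO$ and $z=Bu$. The axial rows of $A$ have leverage $(1-\tau)(1-1/D)$. The
tilted rows have leverage $\frac12+\frac\tau2(1-1/D)$, and the extra row has
leverage one.

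\emph{The basis.} Let $F_l$ be the diagonal blocks of $B_T^\top B_T$. Then
\[
 \det(A_T)^2=u^\top\operatorname{adj}(B_T^\top B_T)u
 =\frac1D\sum_{l=1}^D(F_l)_{22}\prod_{l'\ne l}\det F_{l'} .
\]
So the basis can be drawn as follows. A uniformly chosen block $l_0\in[D]$
receives one tilted row. Independently, every other $3\times2$ block receives
both tilted rows with probability $\tau$, and otherwise its axial row and one
tilted row. The extra row is always included.

\emph{The fit.} Let $\Omega$ be the weighted Gram matrix of the drawn rows of
$B$, with blocks $\Omega_l$. The vector $x=u-Ov$ is the unique minimizer of
$x^\top\Omega x$ subject to $u^\top x=1$, and $\|x\|^2=1+\|v\|^2$. Put
$\chi_l=(\Omega_l^{-1})_{11}$ for the invertible blocks. We claim that
\begin{equation}
 \|x\|\ge\sqrt D\left(1+
 \frac{\sum_{l\ne l_0}\chi_l}{\max_{l\ne l_0}\chi_l}\right)^{-1},
 \label{eq:x-lower}
\end{equation}
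where $l$ ranges over $[D]$. If $\Omega_{l_0}$ is singular, its null vector
has a nonzero first coordinate. Then $x$ is supported on block $l_0$, and
$u^\top x=1$ forces $\|x\|\ge\sqrt D$. Otherwise
$x=\Omega^{-1}u/(u^\top\Omega^{-1}u)$, whose first coordinate in block $l$ is
$\sqrt D\chi_l/\sum_{l'}\chi_{l'}$. Taking the largest $\chi_l$ proves
\eqref{eq:x-lower}.

\emph{The sum.} All weights are at least one, so
$\chi_l\le(F_l^{-1})_{11}$ for $l\ne l_0$. This bound equals $1/\tau$ with
probability $\tau$ and $1/(1-\tau)$ otherwise. Its mean is two. By Markov's
inequality, $\sum_{l\ne l_0}\chi_l\le D\ln d$ with probability tending to
one.

\emph{The maximum.} The independent draws miss a given axial row with
probability at least $(1-1/(\mu d))^{s-d}=(1-o(1))e^{-\theta_\mu}$. These
events are pairwise negatively correlated, and $De^{-\theta_\mu}\to\infty$.
By Chebyshev's inequality, with probability tending to one they occur in at
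least $De^{-\theta_\mu}/2$ blocks other than $l_0$. The basis is independent
of these draws. So one of those blocks has a tilted pair as its basis, except
with probability at most $(1-\tau)^{De^{-\theta_\mu}/2}\le d^{-1/2}$.

The number of draws in any block is binomial with mean at most
$2\theta_\mu\le\ln d$. By a union bound, with probability tending to one no
block receives more than $\ln^2d$ draws. The block just found contains only
tilted rows, and each occurrence adds at most $\tau$ to $(\Omega_l)_{11}$.
Hence it has
\[
 \chi_l\ge\frac1{(\Omega_l)_{11}}\ge\frac1{\tau(2+\ln^2d)} .
\]
The ratio in \eqref{eq:x-lower} is therefore
$O(D\tau\ln^3d)=O(e^{\theta_\mu}\ln^4d)$. This proves the proposition.
\end{proof}

\section{Consequences for worst-case risk}
\label{sec:risk}

Let $\mathcal R_\mu(d,s)$ be the supremum of $\E\|v_S\|^2$ under ordinary
volume sampling. The supremum runs over all $m>s$, all designs of coherence at
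most $\mu$, and all positive-loss responses. Let $\mathcal R_{\rm lev}(d,s)$
be the corresponding supremum under leveraged volume sampling, over all
designs without zero rows.

\subsection{The worst-case expected loss}

\begin{theorem}[Worst-case expected loss]
\label{thm:worst}
For all $d\ge1$, $\mu\ge1$, and $s$ with $\theta_\mu>4$,
\begin{equation}
 \boxed{\ \frac1{\theta_\mu}+d\omega_\mu-\frac C{\theta_\mu^2}
 \le\mathcal R_\mu(d,s)
 \le\frac1{\theta_\mu}+\Bigl(\sqrt{d\omega_\mu}+\frac C{\theta_\mu}\Bigr)^2 .\ }
 \label{eq:worst}
\end{equation}
The same bounds with $\mu=1$ hold for $\mathcal R_{\rm lev}(d,s)$. In
particular, \eqref{eq:intro-worst} holds with a universal implied constant.
If $0<\varepsilon\le1$ and $d/\varepsilon\to\infty$, the least size with
worst-case risk at most $\varepsilon$ is
\[
 (1+o(1))\,\mu d\,\max\{1/\varepsilon,\ \ln(d/\varepsilon)\}.
\]
\end{theorem}

\begin{proof}
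Coherence at most $\mu$ gives $k\ell\le\mu d$ for all $k\le n$. Hence
$\theta\ge\theta_\mu$, $\omega\le\omega_\mu$, and
$\tr\Sigma_s\le1/\theta_\mu$. The upper bound follows from \eqref{eq:law} in
the trace norm. For leveraged sampling, use the limits \eqref{eq:limits}. The
lower bound is Proposition~\ref{prop:simplex}, transferred as in
Section~\ref{sec:splitting}. Formula \eqref{eq:intro-worst} follows from
$2\sqrt{d\omega_\mu}/\theta_\mu
\le\theta_\mu^{-1/2}(d\omega_\mu+1/\theta_\mu)$.

For the last claim, put $\Theta=\max\{1/\varepsilon,\ln(d/\varepsilon)\}$,
which tends to infinity, and fix $0<\gamma<1$. By \eqref{eq:martingale} the
worst-case risk is nonincreasing in $s$. Rounding $s$ changes $\theta_\mu$ by
at most one and does not affect what follows. At
$\theta_\mu=(1-\gamma)\Theta$, either $1/\theta_\mu=\varepsilon/(1-\gamma)$
or $d\omega_\mu\ge\varepsilon(d/\varepsilon)^\gamma$. So the risk eventually
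exceeds $\varepsilon$. At $\theta_\mu=(1+\gamma)\Theta$ we have
$1/\theta_\mu\le\varepsilon/(1+\gamma)$, and \eqref{eq:omega-mu} gives
$d\omega_\mu=o(\varepsilon)$. For the latter, use
$\Theta\ge\ln(d/\varepsilon)$ when $d\ge4/\gamma$ and
$\Theta\ge1/\varepsilon$ otherwise. So the risk is eventually below
$\varepsilon$.
\end{proof}

The lower bound also covers other ways of using the same sample. Suppose an
estimator $\widehat w$ depends only on the labelled path $S_0,\dots,S_J$ and
is unbiased on every pool with at least $s$ rows. Applying this to the pool
$S_J$ gives $\E[\widehat w\mid S_J]=w_{S_J}$. Its expected loss is therefore
at least that of least squares.

\subsection{Two cutoffs}

\begin{theorem}[Cutoffs in expectation and in probability]
\label{thm:cutoff}
Consider ordinary volume sampling at coherence at most $\mu$, or leveraged
volume sampling with $\mu=1$. Let $d\to\infty$, allowing $\mu$ to vary with
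$d$. Suppose $s=(c+o(1))\mu d\ln d$ for a fixed $c>0$, and let $\|v\|^2$
denote the relative excess loss.
\begin{enumerate}
\item The worst-case value of $\E\|v\|^2$ is $d^{\,1-c+o(1)}$ if $c<1$, and
tends to zero if $c>1$. If $s=d+\mu d(\ln d+x+o(1))$ with $x\in\R$ fixed, it
tends to $e^{-x}$.
\item If $c>1/2$, then $\E\|v\|\to0$ uniformly over designs and responses.
In particular, the loss ratio tends to one in probability.
\item Let $c<1/2$ and $\gamma>0$. On every sequence of designs and
responses, $\PP(\|v\|^2\le d^{\,1-2c+\gamma})\to1$. On some sequence,
$\PP(\|v\|^2\ge d^{\,1-2c-\gamma})\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $\theta_\mu=(c+o(1))\ln d$, and \eqref{eq:omega-mu} gives
$\omega_\mu=(1+o(1))e^{-\theta_\mu}$. So the first part follows from
Theorem~\ref{thm:worst}. Since $\tr\Sigma/\beta\le1/\theta\le1/\theta_\mu$,
Theorem~\ref{thm:first} gives, for every $0<\delta<1$,
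\[
 \E\|v\|\le C_\delta\,\theta_\mu^{-1/2}
 \bigl(1+d^{\,1/2-(1-\delta)c+o(1)}\bigr).
\]
The same bound holds for leveraged sampling by \eqref{eq:limits}. Choosing
$\delta$ small proves the second part. With Markov's inequality, it also
proves the upper bound in the third part. The lower bound is
Proposition~\ref{prop:tilted}, applied with any constant in $(c,1/2)$. For
ordinary sampling, take a sufficiently fine split of that design for each
$d$.
\end{proof}

\section{Discussion}
\label{sec:discussion}
Once $\theta$ is large, two effects account for the risk of volume-sampled
least squares. The sandwich term depends on the residual and is present on
every design. The exponential term comes from the covariance ceiling at rank
size, which the gradient pass contracts by the factor $\omega$. It is small
in each direction but can be present in all $d$ directions at once. This is
the origin of the logarithm in the sample size. Between
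$\frac12\mu d\ln d$ and $\mu d\ln d$ rows, a typical sample is accurate on
every design of coherence at most $\mu$, although rare samples can keep the
expected loss polynomially large.

The exponential term is sharp in the worst case, but a particular design may
not realize it. The upper covariance bounds are in operator and trace norm;
only the lower bound is a relative bound in every direction. We have not
located the critical window of the cutoff in probability, and the universal
constants are not optimized. The thresholds concern ordinary and leveraged
volume sampling. They are not lower bounds for active regression with other
sampling laws.

\end{document}
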